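# A Spectral Threshold for Lasting Strategic Communication in Opinion Dynamics with a Public Record

Claude

*Autonomous unpublished manuscript*

**Abstract.** Munif et al. derived quantized public expression from a cheap talk game on an influence network, and kept the resulting protocol fixed while opinions evolve. We analyze the dynamic game in which the protocol is re-derived in every round from correct beliefs. On any strongly connected network with positive inertia, Bayesian decoding eliminates clustering. For independent uniform initial opinions, common inertia $\alpha$, and a public record of past signals, the game among myopic senders decouples exactly in every round, and credibility obeys a bounded-confidence rule. The long run is governed by the second largest eigenvalue modulus $\rho$ of the averaging matrix. If $\rho<\alpha$, agents who speak whenever they credibly can reveal their initial opinions exactly in the limit. If $\rho\ge\alpha$ and the network is undirected, full revelation has probability zero in every equilibrium, for all but at most one $\alpha$. If the influence matrix is also invertible, then for all but finitely many $\alpha$ each agent almost surely falls silent in finite time, unless all slow disagreement modes vanish at that agent. For farsighted senders, under explicit nondegeneracy and incentive conditions, the same threshold decides whether an equilibrium can sustain communication forever with probability one.

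**Index Terms:** Cheap talk, dynamic Bayesian games, network games, opinion dynamics.

## I. Introduction

Models of opinion dynamics differ in what they let agents learn about one another. DeGroot agents see their neighbors' opinions [2]. In continuous-opinion discrete-action (CODA) models they see coarse actions [3], and in bounded-confidence models they attend only to nearby opinions [4]. Munif, Couthures, Varma, Lasaulce, and Başar [1] showed that such rules can come from incentives. In their game the network makes each sender exaggerate, so Bayesian receivers can believe only an interval quantizer. Iterating this quantizer produces persistent clusters and, in some examples, persistent switching.

That quantizer is an equilibrium of the first round. In later rounds, receivers still decode against the initial prior, although opinions have moved. The authors of [1] identify re-deriving the protocol each round as the fully rational model, and set it aside because opinions become correlated.

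Earlier work on cheap talk does not cover this feedback. The static scalar game is treated in [5]–[7]. One-shot network games [8]–[10] relate credibility to exogenous differences in bias, and Foerster [11] studies repeated network communication with fixed preferences. For one sender with constant bias and a finite horizon, Golosov et al. [12] obtain full revelation by pooling distant types, and show that monotone partitions cannot achieve it. Multistage games with exogenous sources appear in [13], and Ivanov [14] obtains gradual learning when the receiver controls the sender's information. In the present game, each sender's bias is produced by earlier messages and propagates through the network. This raises the question: *when beliefs keep up with opinions, does credible communication last, and what does it eventually reveal?*

The contributions are as follows. Items 2)–4) assume independent uniform initial opinions, common inertia, and a public record.

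1) We show that Bayesian decoding forces agreement on every strongly connected network with positive inertia, whatever agents say or observe (Theorem 1).

2) We reduce the dynamic game among myopic senders to scalar games, exactly and in every round. An agent can be believed if and only if its public position is close enough to that of its audience (Theorem 2).

3) We locate a sharp threshold at $\rho=\alpha$ for myopic senders on undirected networks, apart from at most one value of $\alpha$ (Theorem 3). For invertible influence matrices and all but finitely many $\alpha$, we identify exactly which agents can speak forever. All others fall silent almost surely in every equilibrium (Theorem 4).

4) We treat farsighted senders. If $\rho>\alpha$ and the slowest mode is nondegenerate, then for all but finitely many discount factors, communication ends whenever that mode has nonzero limiting amplitude (Theorem 5). If $\rho<\alpha$ and agents prefer being believed to being ignored, some equilibrium reveals everything (Theorem 6).

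**Notation.** The all-ones vector is $\mathbf 1$ and the coordinate vectors are $e_i$. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on the record before round $t$, and abbreviate "almost surely" to a.s.

## II. Opinion Formation with Bayesian Receivers

### A. Protocol and Agent Objectives

There are $N\ge2$ agents. The influence matrix $W=[w_{ij}]$ is row-stochastic with zero diagonal, and the audience of $i$ is $\mathcal N_i^{\rm A}=\{k:w_{ki}>0\}$. As in [1], a round that moves opinions from $x$ to $x'$ costs agent $i$

$$c_i(x,x')=\alpha(x_i'-x_i)^2+(1-\alpha)\big(x_i'-(Wx)_i\big)^2+\beta_i\sum_{k\in\mathcal N_i^{\rm A}}(x_k'-x_i)^2 .\tag{1}$$

**Standing Assumption 1.** The matrix $W$ is irreducible, $\alpha\in(0,1)$, and $\beta_i>0$. The initial opinions $\theta_i=x_i(0)$ are independent and uniform on $[-1,1]$.

In round $t$ the agents simultaneously broadcast messages $m_i(t)\in[-1,1]$. Agent $i$ then has information $\mathcal F_i(t)$, which includes $x_i(t)$. Minimizing its expected cost gives the update

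$$x_i(t+1)=\alpha x_i(t)+(1-\alpha)\sum_j w_{ij}\,\mathbb E[x_j(t)\mid\mathcal F_i(t)].\tag{2}$$

Let $A=[a_{ij}]=\alpha I+(1-\alpha)W$, let $\pi$ be its stationary distribution, and set

$$\rho=\max\{|\lambda|:\lambda\ne1\text{ is an eigenvalue of }A\}<1 .$$

The network is *undirected* if $W$ is the row normalization of a symmetric matrix, that is, $\pi_iw_{ij}=\pi_jw_{ji}$.

### B. Agreement under Arbitrary Information

The first result is a dynamic counterpart of the convergence of iterated expectations under a common prior [15], [16].

**Theorem 1 (No persistent clustering).** *For any messages and any information structure, (2) implies that a.s. $x_i(t)-x_j(t)\to0$ and $x_i(t+1)-x_i(t)\to0$ for all $i,j$.*

*Proof.* Since $x_i(t+1)=\mathbb E[(Ax(t))_i\mid\mathcal F_i(t)]$,

$$\sum_j a_{ij}\,\mathbb E\big(x_j(t)-x_i(t+1)\big)^2=\sum_j a_{ij}\,\mathbb E x_j(t)^2-\mathbb E x_i(t+1)^2 .$$

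Multiply by $\pi_i$ and sum over $i$ and $t$. The right side telescopes and is at most $1$. Hence $x_j(t)-x_i(t+1)\to0$ a.s. whenever $a_{ij}>0$. The claims follow from $a_{ii}>0$ and irreducibility. ∎

The proof works for any common prior on $[-1,1]^N$. The clusters and cycles of [1] therefore depend on keeping the decoder fixed. Agreement does not imply that agents learn each other's initial opinions, and we turn to that question next.

### C. The Public Record

**Standing Assumption 2 (Public record).** All agents observe a record $h_t$ with one entry per agent for each round before $t$. The entry of agent $i$ in round $t$ depends only on $\theta_i$, $h_t$, and fresh private randomization.

Thus $W$ describes influence, while broadcasts are visible to everyone. On a complete weighted graph, this visibility already holds in the model of [1].

The likelihood of a record factorizes over agents, as usual for independent types and observed actions [17]. Hence the $\theta_i$ are independent given $h_t$. Define

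$$M(t)=\mathbb E_t\theta,\qquad \Delta(t)=M(t+1)-M(t),\qquad \bar x(t)=\mathbb E_tx(t).$$

Given $h_t$, the innovations $\Delta_i(t)$ are independent with mean zero. Receivers use the *public signals* $\hat x(t)=\mathbb E_{t+1}x(t)$, so $x(t+1)=\alpha x(t)+(1-\alpha)W\hat x(t)$. By induction, $x(t)-\alpha^t\theta$ is a function of $h_t$. Therefore

$$x(t)=\bar x(t)+\alpha^t(\theta-M(t)),\qquad \hat x(t)=\bar x(t)+\alpha^t\Delta(t),\qquad \bar x(t+1)=A\hat x(t).\tag{3}$$

All correlation between opinions is thus carried by the record. With $B=A/\alpha$, the rescaled public state is

$$z(t):=\alpha^{-t}\bar x(t)=\sum_{s<t}B^{t-s}\Delta(s).\tag{4}$$

**Definition 1 (Speech and revelation).** Agent $i$ *speaks* in round $t$ if $\mathbb E_t\Delta_i(t)^2>0$. It is *revealed* if $\operatorname{Var}(\theta_i\mid h_t)\to0$.

An *interval profile* is a strategy profile in which each entry of agent $i$ identifies exactly which bin contains $\theta_i$, in a partition of its current posterior support into finitely or countably many nondegenerate intervals. Partitions are understood up to null sets.

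In an interval profile there are countably many on-path records. Given $h_t$, the variable $\theta_i$ is uniform on an interval with midpoint $M_i(t)$ and half-length $\ell_i(t)>0$. The intervals are nested, so $|\Delta_i(t)|\le\ell_i(t)-\ell_i(t+1)$ and

$$\sum_{s\ge t}|\Delta_i(s)|\le\ell_i(t).\tag{5}$$

Revelation then means $\ell_i(t)\to0$, and requires speaking infinitely often.

## III. Exact Reduction and the Credibility Window

### A. Equilibrium Concept

In Sections III and IV the record stores the past public signals. At each record, sender $i$ uses a pure Borel encoder $\sigma_i$, and receivers use a decoder $\mu_i$. The new entry is $\hat x_i(t)=\mu_i(m_i(t))$, where $m_i(t)=\sigma_i(x_i(t))$.

**Definition 2 (Myopic equilibrium).** A profile is a *myopic equilibrium* if, for all $i$ and $t$, a.s.:

1) **Bayes consistency:** $\mu_i(m_i(t))=\mathbb E[x_i(t)\mid h_t,m_i(t)]$.

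2) **Optimal encoding:** $m_i(t)$ minimizes $\mathbb E[c_i(x(t),x(t+1))\mid h_t,x_i(t)]$.

This is the stage equilibrium of [1], imposed in every round against the true posterior.

### B. The Scalar Game

Let $\Gamma(\xi,b,\ell)$ be the cheap talk game in which the type $u$ is uniform on $[-\ell,\ell]$, the receiver forms the posterior mean $y$, and the sender loses $(y-\xi(u+b))^2$. Games of this form are classical [6], [7], and [1] treats $b=0$. We need bounds that hold for all their equilibria.

**Lemma 1 (Credible codes with an offset).** *Let $\xi>1$ and $\kappa=1-1/(2\xi)$.*

*i) In every equilibrium, $y$ is a.s. the midpoint quantizer of a finite or countable partition into nondegenerate intervals.*

*ii) An equilibrium with at least two bins exists if and only if $|b|<\kappa\ell$.*

*iii) In such an equilibrium, every bin has half-length at most $\big((2\xi-1)\ell+2\xi|b|\big)/(4\xi-3)$.*

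*Proof.* See Appendix A. ∎

### C. Decoupling in Every Round

Put $\tilde w_{ki}=(1-\alpha)w_{ki}$. The exaggeration factor of [1] is

$$\xi_i=\frac{\sum_k\tilde w_{ki}}{\sum_k\tilde w_{ki}^2}\ge\frac1{1-\alpha}>1 .$$

Define the audience-averaging matrix $C$, the matrix $K$, and the offsets $b(t)$ by

$$C_{ik}=\frac{w_{ki}}{\sum_jw_{ji}},\qquad K=I-CA,\qquad b(t)=Kz(t).$$

The matrix $CA\ge\alpha C$ is stochastic and irreducible, so $\ker K=\operatorname{span}(\mathbf 1)$.

**Theorem 2 (Exact dynamic decoupling).** *The myopic equilibria are exactly the interval profiles in which, at every on-path record, the encoder and decoder of each agent $i$, after centering and rescaling, form an equilibrium of $\Gamma(\xi_i,b_i(t),\ell_i(t))$. In particular, agent $i$ can speak in round $t$ if and only if*

$$\big|\bar x_i(t)-(CA\bar x(t))_i\big|<\Big(1-\frac1{2\xi_i}\Big)\alpha^t\ell_i(t).\tag{6}$$

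*Proof.* Suppose $\theta$ is uniform on a box given $h_t$, as it is for $t=0$. Let $u=\theta_i-M_i(t)$, and consider a message decoded as $\bar x_i(t)+\alpha^ty$. Since $w_{ii}=0$, it affects only the last term of (1). For $k\in\mathcal N_i^{\rm A}$, (3) gives

$$\alpha^{-t}\big(x_k(t+1)-x_i(t)\big)=\tilde w_{ki}y-u-z_i(t)+(Az(t))_k+\zeta_k .$$

Here $\zeta_k$ is a linear combination of the other agents' centered types and innovations. It has conditional mean zero and does not depend on $u$ or $y$. Square, sum over $k$, and take expectations. Up to terms free of $y$, the cost is

$$\beta_i\alpha^{2t}\Big(\sum_k\tilde w_{ki}^2\Big)\big(y-\xi_i(u+b_i(t))\big)^2 .$$

Definition 2 at $h_t$ is therefore equivalent to equilibrium in the $N$ scalar games. By Lemma 1(i), each public signal identifies one bin, so the next posterior is again uniform on a box. Induction proves the first claim, and Lemma 1(ii) gives (6). ∎

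Condition (6) is a bounded-confidence rule. Its left side is the distance from the agent's public position to the position its audience is expected to take. Its radius is proportional to the remaining uncertainty about the agent. Unlike in [4], an agent outside the window keeps its influence through what is already known about it. It loses only the ability to add information.

Call an agent *talkative* if it speaks whenever (6) holds. Scalar equilibria can be selected separately at each record, and a one-bin equilibrium always exists. So for any set of agents, there is a myopic equilibrium in which they are talkative and the others never speak.

## IV. Classification of Long-Run Regimes

By (3), the private part of an opinion fades at rate $\alpha$. The public disagreement caused by a message can fade as slowly as $\rho$. If $\rho>\alpha$, past messages tend to push speakers out of their windows. The difficulty is that later messages, selected adaptively, might cancel the effect of earlier ones. Lemma 3 below rules this out.

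**Lemma 2 (Vanishing offsets).** *In a myopic equilibrium, suppose $b_i(t)\to0$ along a path. If agent $i$ speaks infinitely often or is talkative, then it is revealed.*

*Proof.* Let $\ell=\lim\ell_i(t)$ and suppose $\ell>0$. Then (6) eventually holds, so in either case $i$ speaks infinitely often. Lemma 1(iii) gives $\ell\le\ell(2\xi_i-1)/(4\xi_i-3)<\ell$, a contradiction. ∎

**Lemma 3 (No exact cancellation).** *Consider any interval profile. Let $c\in\mathbb R^N\setminus\{0\}$, and let $a,r$ be real with $|r|\ge1$. Then the event*

$$F=\Big\{\sum_{s\ge0}r^{-s}c^\top\Delta(s)=a,\ \text{and every agent $k$ with $c_k\neq0$ is revealed}\Big\}$$

*has probability zero.*

*Proof.* See Appendix B. ∎

### A. The Revelation Threshold

**Theorem 3 (Spectral threshold).**

*i) If $\rho<\alpha$, then in every myopic equilibrium every talkative agent is revealed a.s.*

*ii) Suppose $\rho\ge\alpha$, and that $A$ has only one distinct eigenvalue of modulus $\rho$, which is semisimple. Then in every myopic equilibrium, the probability that all agents are revealed is zero.*

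*Proof.* i) Since $K\mathbf 1=0$ and $\rho<\alpha$, we have $\sum_n\|KB^n\|<\infty$. By (4) and (5), $b(t)\to0$, and Lemma 2 applies.

ii) The eigenvalue $\lambda$ of modulus $\rho$ is real. Let $\Pi$ be its spectral projector and $r=\lambda/\alpha$. Then $K(A/\lambda)^n\to K\Pi$. By (4), (5), and dominated convergence,

$$r^{-t}b(t)=\sum_{s<t}r^{-s}K(A/\lambda)^{t-s}\Delta(s)\ \longrightarrow\ \sum_{s\ge0}r^{-s}K\Pi\Delta(s).$$

Since $\ker K=\operatorname{span}(\mathbf 1)$, some row $c^\top=e_i^\top K\Pi$ is nonzero. If all agents are revealed, then $i$ speaks infinitely often, and $|b_i(t)|<\ell_i(t)\to0$ along those rounds. Hence $\sum_sr^{-s}c^\top\Delta(s)=0$. By Lemma 3, this has probability zero. ∎

**Corollary 1 (Undirected networks).** *Fix an undirected network. For every $\alpha$, with at most one exception, some myopic equilibrium reveals all agents with positive probability if and only if $\rho<\alpha$.*

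*There is no exception with $\alpha>1/3$. In that range, the condition holds exactly when the second largest eigenvalue of $W$ is negative. For equal neighbor weights, this means that the graph is complete.*

*Proof.* The matrix $W$ is diagonally similar to a symmetric matrix, with eigenvalues $1>\omega_2\ge\dots\ge\omega_N\ge-1$. Theorem 3 applies unless $\rho\ge\alpha$ and both $\pm\rho$ are eigenvalues of $A$. This requires $2\alpha+(1-\alpha)(\omega_2+\omega_N)=0$, which has at most one solution.

If $\alpha>1/3$, all eigenvalues of $A$ exceed $-\alpha$. The exception then cannot occur, and $\rho<\alpha$ is equivalent to $\omega_2<0$. A missing link gives a zero $2\times2$ principal submatrix, so $\omega_2\ge0$ by interlacing. The equally weighted complete graph has $\omega_2=-1/(N-1)$. ∎

### B. Which Agents Fall Silent

For an undirected network, call an eigenvalue $\lambda\ne1$ of $A$ *slow* if $|\lambda|>\alpha$, and write $\Pi_\lambda$ for its spectral projector. Let

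$$\mathcal Z=\{i: v_i=0\text{ for every eigenvector $v$ with a slow eigenvalue}\}.$$

The projectors are orthogonal in the $\pi$-weighted inner product. Thus $i\in\mathcal Z$ implies $\Pi_\lambda e_i=0$ for all slow $\lambda$, while $i\notin\mathcal Z$ implies $(\Pi_\lambda)_{ii}>0$ for some slow $\lambda$.

Call $\alpha$ *regular* if:

- (a) no eigenvalue of $A$ has modulus $\alpha$;
- (b) distinct slow eigenvalues have distinct moduli;
- (c) each $i\notin\mathcal Z$ has $(K\Pi_\lambda)_{ii}\ne0$ for some slow $\lambda$.

**Theorem 4 (Finite lifetime of credibility).** *Let the network be undirected. If $W$ is invertible, all but finitely many $\alpha$ are regular. For regular $\alpha$:*

*i) In every myopic equilibrium, each agent outside $\mathcal Z$ a.s. speaks only finitely often and is not revealed.*

*ii) In some myopic equilibrium, all agents in $\mathcal Z$ a.s. speak infinitely often and are revealed.*

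*Proof.* The eigenvalues of $A$ are $\lambda=\alpha+(1-\alpha)\omega$, where $\omega$ ranges over those of $W$, and the projectors do not depend on $\alpha$. Invertibility excludes $\lambda=\alpha$. Each equation $\lambda=-\alpha$ or $\lambda=-\lambda'$ excludes at most one $\alpha$. Moreover,

$$(K\Pi_\lambda)_{ii}=(\Pi_\lambda)_{ii}-\lambda(C\Pi_\lambda)_{ii}.$$

For $\omega\ne1$ and $(\Pi_\lambda)_{ii}>0$, this vanishes for at most one $\alpha$. The first claim follows.

i) Decompose (4) into modes. By (5), the modes with $|\lambda|<\alpha$ contribute $o(1)$ to $b(t)$. For a slow mode, extending the sum to all $s\ge0$ changes it by $o(1)$. So (a) gives

$$b_i(t)=\sum_{\lambda\text{ slow}}(\lambda/\alpha)^t\,Y_{i,\lambda}+o(1),\qquad Y_{i,\lambda}=\sum_{s\ge0}(\alpha/\lambda)^s\big(K\Pi_\lambda\Delta(s)\big)_i .\tag{7}$$

Let $J$ be the random set of agents who speak infinitely often. For $i\in J$, we have $|b_i(t)|<1$ infinitely often. By (b), this forces $Y_{i,\lambda}=0$ for every slow $\lambda$. Hence $b_i(t)\to0$, and Lemma 2 shows that every agent in $J$ is revealed.

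Now fix a set $J_0$ containing some $i\notin\mathcal Z$, and choose $\lambda$ as in (c). Let $c^\top$ be row $i$ of $K\Pi_\lambda$ with the entries outside $J_0$ replaced by zero. Then $c_i\neq0$.

On $\{J=J_0\}$, the agents outside $J_0$ contribute finitely many nonzero terms to $Y_{i,\lambda}$. Their contribution is determined by a finite record, so it lies in a fixed countable set. Since $Y_{i,\lambda}=0$, the sum $\sum_s(\alpha/\lambda)^sc^\top\Delta(s)$ also lies in a fixed countable set, and every agent in the support of $c$ is revealed. Lemma 3 gives $\mathbb P(J=J_0)=0$. Hence $J\subseteq\mathcal Z$ a.s.

ii) Let the agents in $\mathcal Z$ be talkative and the others never speak. Then $\Pi_\lambda\Delta(s)=0$ for all slow $\lambda$. By (7), $b(t)\to0$, and Lemma 2 applies. ∎

When $\mathcal Z$ is empty, there is a.s. a last informative round, however equilibria and bin counts are selected. After it, (3) becomes $\bar x(t+1)=A\bar x(t)$. The population then reaches consensus by DeGroot averaging of what has already been said.

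**Remark 1 (What the record stores).** Recording public signals identifies messages that have the same meaning. If raw messages are stored, myopic senders can exploit their indifference among such messages. They can announce $|\theta_i|$ in round $0$, which is decoded as $0$, and the sign of $\theta_i$ in round $1$. This is a simple case of the non-monotone pooling of [12], and it reveals everything. The non-revelation results therefore need interval codes. Theorem 5(i) below limits the duration of communication without that restriction.

## V. Farsighted Senders

We now allow randomized messages and let the record store them in full. A decoder assigns a vector $M(t)\in[-1,1]^N$ to every record, on or off the equilibrium path, and opinions follow (3). Agents are farsighted about what they say, while opinion updating keeps the form (2).

**Definition 3 ($\gamma$-equilibrium).** Let $\gamma\in[0,1)$. A profile is a *$\gamma$-equilibrium* if $M(t)=\mathbb E_t\theta$ a.s. and, for all $i,t$ and almost every $(h_t,\theta_i)$, the continuation strategy of $i$ minimizes

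$$\mathbb E\Big[\sum_{s\ge0}\gamma^s\,c_i\big(x(t+s),x(t+s+1)\big)\ \Big|\ h_t,\theta_i\Big].$$

This game need not decouple, because one agent's later speech can reward another's present message. We show that such rewards are eventually too small.

**Theorem 5 (Silence under patience).** *Suppose $\rho>\alpha$ is an algebraically simple eigenvalue of $A$, and no other eigenvalue has modulus $\rho$. Let $v$ and $\nu$ be its right and left eigenvectors, with $\nu^\top v=1$, and suppose $Kv$ and $\nu$ have no zero entries. For all but finitely many $\gamma\in[0,1)$, including $\gamma=0$, every $\gamma$-equilibrium has the following properties.*

*i) The amplitude $Y=\lim_t\rho^{-t}\nu^\top x(t)$ exists. On $\{Y\ne0\}$, a.s. only finitely many rounds have a speaker. Moreover, $\mathbb P(Y\ne0)>0$ unless a.s. nobody ever speaks. Hence speech cannot continue forever with probability one.*

*ii) If the equilibrium is an interval profile, the probability that all agents are revealed is zero. If, in addition, each speech multiplies the speaker's half-length by at most a fixed constant less than $1$, then a.s. only finitely many rounds have a speaker.*

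*Proof.* See Appendix C. ∎

For an undirected network, suppose $\omega_2>0$ is simple and its eigenvector has no zero entries. The hypotheses then hold for all but at most $N$ values of $\alpha>1/3$, since $\nu_i$ is proportional to $\pi_iv_i$ and $(Kv)_i=v_i-\rho(Cv)_i$.

For the converse, note that the discounted cost of agent $i$ is a nonnegative quadratic form on bounded opinion paths. Denote its symmetric bilinear form by $\langle\cdot,\cdot\rangle_i$, and define the paths

$$Q[y]=(A^sy)_{s\ge0},\qquad U_j=(\alpha^se_j)_{s\ge0}.$$

Suppose agent $i$ alone holds a nonzero opinion. Up to scale, opinions follow $Q[e_i]$ if that opinion is known, and $U_i$ if it is believed to be zero. We say that $i$ *prefers being believed to being ignored* if

$$\langle Q[e_i],Q[e_i]\rangle_i<\langle U_i,U_i\rangle_i .\tag{8}$$

**Theorem 6 (Revelation under patience).** *If $\rho<\alpha$ and (8) holds for every $i$, then there is a $\gamma$-equilibrium which is an interval profile and in which a.s. every agent speaks infinitely often and is revealed.*

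*Proof.* See Appendix D. ∎

At $\gamma=0$, the right side of (8) exceeds the left by $\beta_i\sum_k(2\tilde w_{ki}-\tilde w_{ki}^2)>0$. By continuity, (8) holds on every network for small $\gamma$.

On the equally weighted complete graph with $\rho<\alpha$, it holds for every $\gamma<1$. There, the round-$s$ costs of $Q[e_i]$ and $U_i$ equal their round-$0$ costs multiplied by $\rho^{2s}$ and $\alpha^{2s}$, respectively.

## VI. Examples

### A. The Two-Group Network

The five-agent network of [1] has groups $\{1,2\}$ and $\{3,4,5\}$. Each agent spreads weight $0.8$ evenly within its group and $0.2$ evenly outside it. The graph is complete, so everyone observes every broadcast.

The nontrivial eigenvalues of $W$ are $0.6$, $-0.8$, and $-0.4$ (twice). The first has eigenvector $v=(1,1,-1,-1,-1)^\top$, so $\mathcal Z=\emptyset$. For the corresponding eigenvalue $\lambda$ of $A$, we have $|\lambda(Cv)_i|<1$, so $Kv$ has no zero entries.

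At $\alpha=0.05$, the nontrivial eigenvalues of $A$ are $0.62$, $-0.71$, and $-0.33$, so $\alpha$ is regular. The fixed protocol of [1] exhibits persistent switching at this value. With re-derived protocols, every myopic equilibrium a.s. reaches agreement and has a last informative round. At $\alpha=0.5$ the eigenvalues are $0.8$, $0.1$, and $0.3$, and Theorem 5 applies as well.

### B. Complete Graphs and Wheels

On the equally weighted complete graph, $\rho<\alpha$ exactly when $\alpha>1/(2N-1)$. Full revelation is then attainable at every discount factor, although the exaggeration factor $(N-1)/(1-\alpha)$ can be arbitrarily large. Strong exaggeration limits what one round conveys, but does not by itself limit what the conversation conveys.

Now take an equally weighted wheel with $n\ge5$ rim agents, where $4\nmid n$. The nontrivial eigenvalues of $W$ are $-1/3$ and $\tfrac23\cos(2\pi k/n)$ for $0<k<n$, so $W$ is invertible. For $\alpha>1/3$, the slow modes are Fourier modes on the rim, and $\mathcal Z$ consists of the hub. For all but finitely many such $\alpha$, the hub is the only agent that can speak forever in a myopic equilibrium.

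## VII. Conclusion

Re-deriving protocols from correct beliefs changes the long-run predictions of network cheap talk. Opinions reach agreement, and the network instead determines how long agents remain credible. Under the stated assumptions, this depends on whether public disagreement fades faster or more slowly than private information.

Several cases remain open. Beyond Theorem 1, we have not treated local observation on incomplete graphs or nonuniform priors. We have not treated unequal inertia or nonreal slow eigenvalues. For farsighted senders with unrestricted codes, Theorem 5 does not decide what happens on the event $Y=0$.

## Appendix

### A. Proof of Lemma 1

i) We follow the argument of [1, Theorem 3]. Let $s(u)$ be the decoded value, and restrict attention to the full-measure set of types that act optimally. Adding the conditions that $u$ and $u'$ do not gain by imitating each other gives $(u'-u)(s(u')-s(u))\ge0$. So $s$ is nondecreasing, and its level sets are intervals.

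On the union of the singleton level sets, Bayes consistency gives $s(u)=u$ almost everywhere. Suppose these truthful types had positive measure. Then one of them would be a density point with $u\ne\xi(u+b)$. It would gain by imitating a nearby truthful type in the direction of its target. Hence almost every type lies in a nondegenerate bin, and Bayes consistency gives the midpoints.

ii) and iii) Let $\tau\in(-\ell,\ell)$ be an endpoint of a bin, and let $r^\pm$ be the one-sided limits of $s$ at $\tau$. Since decoded values are midpoints,

$$\frac{\tau-\ell}2\le r^-\le\tau\le r^+\le\frac{\tau+\ell}2 .$$

For $u<\tau<u'$, optimality gives $2\xi(u+b)\le s(u)+s(u')\le2\xi(u'+b)$. Thus $r^-+r^+=2\xi(\tau+b)$, and

$$|(4\xi-3)\tau+4\xi b|\le\ell .$$

Since $|\tau|<\ell$, this implies $4\xi|b|<(4\xi-2)\ell$, which is $|b|<\kappa\ell$. It also implies $|\tau|\le(\ell+4\xi|b|)/(4\xi-3)$. If there are at least two bins, each has an interior endpoint $\tau$ and half-length at most $(\ell+|\tau|)/2$. This proves iii).

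Conversely, if $|b|<\kappa\ell$, split the interval at $\tau=-b/\kappa$. The midpoints $(\tau\pm\ell)/2$ have average $\tau/2=\xi(\tau+b)$, so every type prefers its own bin. Decode all unused messages as one of these midpoints. ∎

### B. Proof of Lemma 3

Put $\eta(s)=c^\top\Delta(s)$ and $y(s)=r^s\big(\sum_{n<s}r^{-n}\eta(n)-a\big)$. Then $y(s)$ is determined by $h_s$, and

$$y(s+1)=r\big(y(s)+\eta(s)\big),\qquad \mathbb E_s\eta(s)=0 .$$

Fix an on-path record $h_t$, and set

$$L=\sum_k|c_k|\ell_k(t)>0,\qquad p=\mathbb P_t(F^c),\qquad \varepsilon=(6N)^{-1/2}.$$

By (5), $\sum_{s\ge t}|\eta(s)|\le L$. Let $T$ be the first $s\ge t$ with $|y(s)|>\varepsilon L$. We show that $p$ is bounded below by a positive constant depending only on $N$ and $r$.

*Step 1: A large imbalance may persist.* At a record with $T=s$, the sum $\sum_{n\ge s}r^{s-n}\eta(n)$ has conditional mean zero and modulus at most $L$. On $F$ it equals $-y(s)$. Hence $\varepsilon\,\mathbb P_s(F)\le\mathbb P_s(F^c)$, so $\mathbb P_s(F^c)\ge\varepsilon/2$. It follows that

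$$\mathbb P_t(T<\infty)\le2p/\varepsilon .\tag{9}$$

If $T=t$, this already gives $p\ge\varepsilon/2$. Assume now that $T>t$.

*Step 2: Revelation creates an imbalance.* We have $y(s+1)^2\ge(y(s)+\eta(s))^2$, and $|y(T)|\le2|r|L$ on $\{T<\infty\}$. By orthogonality of martingale increments, for $n>t$,

$$\mathbb E_t\Big(\sum_{t\le s<T\wedge n}\eta(s)\Big)^2\le\mathbb E_t\,y(T\wedge n)^2\le\varepsilon^2L^2+4r^2L^2\,\mathbb P_t(T<\infty).$$

On $F\cap\{T=\infty\}$, the sum on the left tends to $c^\top(\theta-M(t))$. This variable has modulus at most $L$, and its second moment given $h_t$ is $\sum_kc_k^2\ell_k(t)^2/3\ge L^2/(3N)$. Letting $n\to\infty$ gives

$$\frac1{3N}-p-\mathbb P_t(T<\infty)\le\varepsilon^2+4r^2\,\mathbb P_t(T<\infty).$$

Together with (9), this yields $1/(6N)\le p\,\big(1+2(1+4r^2)/\varepsilon\big)$.

*Step 3: Zero–one law.* We have shown that $\mathbb P_t(F)$ is bounded away from $1$, uniformly over $t$ and on-path records. The event $F$ is determined by the infinite record, so Lévy's zero–one law [18] gives $\mathbb P_t(F)\to1$ a.s. on $F$. Hence $\mathbb P(F)=0$. ∎

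### C. Proof of Theorem 5

*Step 1: The continuation cost.* Put $q=\gamma\alpha^2$ and $R_j=Q[e_j]-U_j$, so that $R_j(0)=0$. Let $S^n$ delay a path by $n$ rounds, filling with zeros. Define

$$f_i(y)=\langle Q[y],R_i\rangle_i,\qquad G_i=-\langle U_i,R_i\rangle_i,\qquad H_i=\langle R_i,R_i\rangle_i .$$

The cost (1) depends only on differences of opinions, so $\langle Q[\mathbf 1],\cdot\rangle_i=0$.

Fix $h_t$ and let $u=\theta-M(t)$, so that $|u_k|\le2$. For any continuation of the record, (3) gives

$$\big(\alpha^{-t}x(t+s)\big)_{s\ge0}=Q[z(t)]+\sum_ku_kU_k+D,\qquad D=\sum_{n\ge0}\sum_j\alpha^n\Delta_j(t+n)\,S^nR_j .$$

Divide the continuation cost of $i$ by $\alpha^{2t}$. Up to terms independent of the messages, it equals $u_i\varphi+\psi$, where

$$\varphi=2\langle U_i,D\rangle_i,\qquad \psi=2\langle Q[z(t)],D\rangle_i+2\sum_{k\ne i}u_k\langle U_k,D\rangle_i+\langle D,D\rangle_i .\tag{10}$$

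Shifting the time index gives

$$\langle U_k,\alpha^nS^nR_j\rangle_i=q^n\langle U_k,R_j\rangle_i,\qquad \langle Q[y],\alpha^nS^nR_j\rangle_i=q^n\langle Q[B^ny],R_j\rangle_i .$$

Below, $\Lambda$ denotes constants depending only on $W,\alpha,\beta,\gamma$. The paths $R_j$ are bounded, so

$$\gamma^{s/2}\big(\|D(s)\|+\|D(s+1)\|\big)\le\Lambda\sum_{n\le s}\gamma^{(s-n)/2}q^{n/2}\|\Delta(t+n)\| .$$

Young's convolution inequality then gives $\langle D,D\rangle_i\le\Lambda\sum_nq^n\|\Delta(t+n)\|^2$.

*Step 2: An incentive inequality.* Let $\bar\varphi(a)$ and $\bar\psi(a)$ be the equilibrium expectations of $\varphi$ and $\psi$ given $h_t$ and $u_i=a$. If type $a$ adopts the continuation strategy of type $a'$, its cost is $a\bar\varphi(a')+\bar\psi(a')$, up to the same message-independent terms. For almost every pair, neither type gains by imitating the other, so

$$a'\big(\bar\varphi(a')-\bar\varphi(a)\big)\le\bar\psi(a)-\bar\psi(a')\le a\big(\bar\varphi(a')-\bar\varphi(a)\big).$$

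Hence $(a-a')(\bar\varphi(a)-\bar\varphi(a'))\le0$ and $|\bar\psi(a)-\bar\psi(a')|\le2|\bar\varphi(a)-\bar\varphi(a')|$. Multiply the latter by $|a-a'|$ and integrate over two independent copies of $u_i$. Since $\mathbb E_tu_i=0$,

$$|\mathbb E_t[u_i\psi]|\le2\,|\mathbb E_t[u_i\varphi]| .\tag{11}$$

Conditional independence and the martingale property give, for $k\ne i$,

$$\mathbb E_t[u_i\Delta_j(t+n)]=\mathbb 1_{\{i=j\}}\,\mathbb E_t\Delta_i(t+n)^2,\qquad |\mathbb E_t[u_iu_k\Delta_j(t+n)]|\le2\,\mathbb E_t\Delta_j(t+n)^2 .$$

To see the second relation, condition on $h_{t+n+1}$. This replaces $u_iu_k$ by $(d_i+\Delta_i(t+n))(d_k+\Delta_k(t+n))$, where $d=M(t+n)-M(t)$. Then condition on $h_{t+n}$.

Let $V_j(t)=\sum_nq^n\,\mathbb E_t\Delta_j(t+n)^2$. Then $\mathbb E_t[u_i\varphi]=-2G_iV_i(t)$. The last two terms of $\psi$ contribute at most $\Lambda\sum_jV_j(t)$ in modulus to $\mathbb E_t[u_i\psi]$. So (11) implies that a.s., for all $i$ and $t$,

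$$\Big|\sum_{n\ge0}q^nf_i\big(B^nz(t)\big)\,\mathbb E_t\Delta_i(t+n)^2\Big|\le\Lambda\sum_jV_j(t).\tag{12}$$

*Step 3: The slowest mode dominates.* As a function of $\gamma$, $f_i(v)$ is a power series with radius of convergence at least $1/\rho>1$. Its value at $\gamma=0$ is $-\beta_i\big(\sum_k\tilde w_{ki}\big)(Kv)_i\ne0$. It therefore has finitely many zeros in $[0,1]$. Exclude these values of $\gamma$ for every $i$.

By (3) and (4), the amplitude exists and equals $Y=\sum_s(\alpha/\rho)^s\nu^\top\Delta(s)$. Since $f_i(\mathbf 1)=0$, we have $f_i((A/\rho)^my)\to f_i(v)\,\nu^\top y$ as $m\to\infty$. The innovations are bounded, so (4) and dominated convergence give

$$f_i\big(B^nz(t)\big)=(\rho/\alpha)^{t+n}\big(f_i(v)Y+o(1)\big)\qquad(t\to\infty),$$

uniformly in $n\ge0$.

On $\{Y\neq0\}$ and for large $t$, the coefficients $f_i(B^nz(t))$ therefore have one sign for each $i$, and modulus at least $2N\Lambda$, with $\Lambda$ as in (12). Thus $2NV_i(t)\le\sum_jV_j(t)$ for all $i$. Summing over $i$ gives $\sum_jV_j(t)=0$, so nobody speaks in round $t$.

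Finally,

$$\mathbb EY^2=\sum_{s,j}(\alpha/\rho)^{2s}\nu_j^2\,\mathbb E\Delta_j(s)^2,$$

which is positive unless a.s. nobody ever speaks. This proves i).

*Step 4: Interval profiles.* If all agents are revealed, speech never ends, so a.s. $Y=0$. By Lemma 3 with $c=\nu$ and $r=\rho/\alpha$, this has probability zero.

Under the additional assumption in ii), every agent who speaks infinitely often is revealed. Suppose the set of these agents is a given $J_0\ne\emptyset$. Then a.s. $Y=0$, and the contribution of the other agents to $Y$ lies in a fixed countable set. Lemma 3, with $c$ the restriction of $\nu$ to $J_0$, shows that this event has probability zero. ∎

### D. Proof of Theorem 6

We use Step 1 of Appendix C, which needs no spectral hypothesis. Since $Q[e_i]=U_i+R_i$, condition (8) reads $2G_i>H_i$. In particular, $G_i>0$.

*Step 1: The protocol.* Fix rounds $t_1<t_2<\cdots$, to be chosen below. Agents take turns cyclically, one per step, and step $n$ occurs in round $t_n$. The sign of the speaker's message is read as a bit. All other messages are constant on path and are ignored.

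To each string $\mathbf s$ of $n-1$ earlier bits, attach $\tau_{\mathbf s}\in[-\frac12,\frac12]$. Suppose the speaker $i$ currently has an interval with midpoint $M$ and half-length $\ell$. It sends $1$ if $\theta_i\ge M+\tau_{\mathbf s}\ell$, and $0$ otherwise. This rule also applies after its own deviations. The decoder moves to the midpoint of the indicated subinterval, so the innovation is $(\tau_{\mathbf s}\pm1)\ell/2$.

Each split multiplies the half-length by a factor in $[\frac14,\frac34]$. Thus $\ell\ge4^{-n}$ at step $n$, the decoder is Bayes consistent, and all agents are revealed. It remains to make the rule optimal.

*Step 2: Choosing the rounds.* Let $\Phi_{\mathbf s}(\theta_i)$ be the speaker's expected continuation cost from sending $1$, minus that from sending $0$, divided by $\alpha^{2t_n}$. In both cases everyone follows the rule afterwards.

In (10), write $D=\Delta_i(t_n)R_i+D'$. By (5), $\sup_s\|D'(s)\|\le\Lambda\alpha^{t_{n+1}-t_n}$. Since $\rho<\alpha$, (4) and (5) show that the distance from $z(t_n)$ to $\operatorname{span}(\mathbf 1)$ is bounded, and tends to zero as $t_n-t_{n-1}$ grows. For $n=1$ it is zero. The terms $u_k\Delta_i(t_n)$ with $k\ne i$ have mean zero. For the threshold type $u_i=\tau_{\mathbf s}\ell$, we obtain

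$$\Phi_{\mathbf s}(M+\tau_{\mathbf s}\ell)=-(2G_i-H_i)\,\ell^2\tau_{\mathbf s}+\epsilon_{\mathbf s}.\tag{13}$$

The error $\epsilon_{\mathbf s}$ tends to zero as the gaps adjacent to $t_n$ grow. This is uniform in all thresholds, and remains true if the protocol is stopped after any step $\bar n\ge n$. Choose the gaps so large that at every step $n$,

$$|\epsilon_{\mathbf s}|<\tfrac12\,16^{-n}\min_i(2G_i-H_i).$$

Then (13) is positive at $\tau_{\mathbf s}=-\frac12$ and negative at $\tau_{\mathbf s}=\frac12$.

*Step 3: Finite protocols.* Stop the protocol after step $\bar n$. The threshold type sends $0$ at all its later turns if it first sends $1$, and sends $1$ at all of them if it first sends $0$. Hence (13) is continuous in the finitely many thresholds.

The Poincaré–Miranda theorem [19] states that a continuous map from a cube in $\mathbb R^d$ to $\mathbb R^d$ has a zero if its $k$th coordinate has opposite signs on the two faces normal to $e_k$, for each $k$. It provides thresholds for which all the quantities (13) vanish.

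With these thresholds, backward induction shows that every continuation cost is continuous in the agent's own type, because the two branches agree at each of its thresholds. So $\Phi_{\mathbf s}$ is continuous, and by (10) it is piecewise affine. The other agents' innovations have mean zero whatever $i$ does. The slope of $\Phi_{\mathbf s}$ is therefore $-2G_i$ times the difference, between bits $1$ and $0$, of the expectation of

$$\sum_{m\ge0}q^m\Delta_i(t_n+m)=(1-q)\sum_{m\ge0}q^mM_i(t_n+m+1)-M .$$

All later midpoints lie above the threshold after bit $1$, and below it after bit $0$. Thus $\Phi_{\mathbf s}$ is decreasing and vanishes at the threshold. No type gains from a one-step deviation at any node.

*Step 4: Passing to the limit.* By a diagonal argument, choose a sequence $\bar n\to\infty$ along which every $\tau_{\mathbf s}$ converges. For type profiles that avoid the countably many limiting thresholds, the bits up to any fixed step are eventually those of the limiting protocol. Later steps contribute uniformly little to $D$. Hence $\Phi_{\mathbf s}(\theta_i)$ converges for every such type, and the one-step inequalities pass to the limit at every node.

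Costs are bounded and discounted, so the absence of profitable one-step deviations implies optimality against all deviations. The limiting protocol is the required equilibrium. ∎
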